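# Order-preserving generalized splines and symmetric Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized smoothing spline is the output of a linear system that starts at rest and is steered optimally past noisy data. We ask for which systems nonnegative data always give a nonnegative spline. Suppose that the impulse response is locally square integrable and has no dead time. We show that this property holds for all sample times, horizons and smoothing parameters if and only if the transfer function is $\pm(z+a)/((z-a)\varphi_X(z))$. Here $\varphi_X$ is the Wiener–Hopf factor of a symmetric, possibly killed, Lévy process $X$ with unbounded exponent, and $a\ge0$ satisfies $\mathbb E e^{aX_1}\le1$. The same condition classifies the Gaussian moving averages with such kernels, started at rest, whose squares are infinitely divisible. For finite-dimensional systems with real poles and no zeros we find the exact amount of smoothing that preserves order on a given horizon $T$. For the cubic spline it is $9T^3/512$.

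**Mathematics Subject Classification.** 93E14, 41A15, 60G51, 15B48.

## 1. Introduction

Let $\eta_1,\dots,\eta_N$ be measurements taken at times $0<t_1<\dots<t_N\le T$. Egerstedt and Martin [6] fit them by the output of a controllable and observable system
$$\dot x=Ax+bu,\qquad y=cx,\qquad x(0)=0, \tag{1.1}$$
and show that the fit filters out white noise as $N\to\infty$. When the measured quantity is a concentration or a proportion, one would also like the filter to average the data with nonnegative weights. We determine which systems have this property.

The output of (1.1) is $y=g*u$, with $g(t)=ce^{At}b$. In Sections 2–4 we allow any real impulse response such that
$$g\in L^2_{\rm loc}[0,\infty),\qquad g\text{ does not vanish a.e. on any interval }[0,\varepsilon]. \tag{1.2}$$
We do not impose the condition $cb=0$ of [6]. A hat denotes the Laplace transform.

**Definition 1.1.** For $\lambda>0$, the *spline* $y_N$ is the output that minimizes
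$$\frac1N\sum_{i=1}^N(y(t_i)-\eta_i)^2+\lambda\int_0^Tu^2\,dt .$$
For $f\in C[0,T]$, the *limit curve* $y_\infty$ is the output that minimizes $\int_0^T\big((y-f)^2+\lambda u^2\big)dt$.

The spline is linear in the data, say $y_N(t)=\sum_iw_i(t)\eta_i$.

**Definition 1.2.** The system *preserves order at $(T,\lambda)$* if all $w_i\ge0$ on $[0,T]$, for every $N$ and every choice of sample times. It is *free of overshoot at $(T,\lambda)$* if, in addition, $\sum_iw_i\le1$.

In the second case, data in $[0,1]$ give a curve in $[0,1]$, and white noise of variance $\sigma^2$ leaves variance at most $\sigma^2$ at every $t$.

Our main result, Theorem 4.1, lists all $g$ satisfying (1.2) that preserve order at every $(T,\lambda)$. They are indexed by a symmetric Lévy process and a number $a\ge0$, and they are free of overshoot at every $(T,\lambda)$ exactly when $a=0$. No system (1.1) with $cb=0$ is on the list, so we also study fixed $T$ and $\lambda$. A system (1.1) preserves order for large $\lambda$ exactly when $g$ has no zero in $(0,T]$. For real poles and no zeros we compute the threshold.

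The initial condition $x(0)=0$ is what brings in Lévy processes. It gives the Grammian of [6] the kernel
$$G(t,s)=\int_0^{\min(t,s)}g(t-v)g(s-v)\,dv. \tag{1.3}$$
When $g$ is the renewal density of the ladder heights of a symmetric Lévy process, (1.3) is the Spitzer–Silverstein formula for its Green function on a half-line [14], [3, Ch. VI]. That is the known source of examples, and it is our case $a=0$. We prove a converse, which also reveals the unstable families $a>0$.

The closest general result is due to Eisenbaum and Kaspi [7], building on Bapat [2]. A continuous, strictly positive definite covariance whose Gaussian process has an infinitely divisible square is, up to rescaling by a positive function, the Green function of some symmetric Markov process. That theorem does not say which kernels (1.3) qualify. Vigon [17] determined when two given subordinators are the ladder processes of one Lévy process; see also [5]. In our problem no subordinator is given, and it has to be constructed from the positivity of the weights. Sign-preserving properties of the map $u\mapsto y$ itself, as in [9], are a different question.

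At fixed $\lambda$ the problem resembles the positivity of Green functions of higher order equations. For a given coefficient, such thresholds have been expressed through auxiliary eigenvalue problems; see Labovskiy [13]. For matrices, Johnson and Smith [10] bound the diagonal shift that produces an inverse $M$-matrix. Our thresholds are explicit and hold for all sample times at once.

Section 2 reformulates the question. Section 3 derives the structure of the inverse system, and Section 4 completes the classification. Section 5 treats fixed $\lambda$, and Section 6 gives examples.

## 2. Basic results

By Titchmarsh's convolution theorem and (1.2), the map $u\mapsto g*u$ is injective on $L^2[0,T]$. Let $\mathcal H_T$ be its range, let $L$ be its inverse, and put
$$E_T(y,h)=\int_0^TLy\cdot Lh\,dt,\qquad \|y\|^2=E_T(y,y).$$
Then $\mathcal H_T$ is a Hilbert space of continuous functions vanishing at $0$, with reproducing kernel $G$. The operator $L$ is causal and commutes with delays and with integration. In particular, if $y\in\mathcal H_T$ vanishes on $[0,\alpha]$, then so does $Ly$, and $y(\alpha+\cdot)\in\mathcal H_{T-\alpha}$.

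For $F=\{t_1,\dots,t_N\}$, the matrix $G_F=[G(t_i,t_j)]$ is positive definite, since the functions $g(t_i-\cdot)1_{[0,t_i]}$ have supports with different right endpoints. As in [6],
$$(w_1(t),\dots,w_N(t))=G(t,F)(G_F+\lambda NI)^{-1}. \tag{2.1}$$

The following lemma adapts the Beurling–Deny criterion to splines.

**Lemma 2.1.** *For fixed $T$, the following are equivalent.*

(a) *The system preserves order at $(T,\lambda)$ for every $\lambda$.*

(b) *For every $\lambda$, $f\ge0$ implies $y_\infty\ge0$.*

(c) *If $y\in\mathcal H_T$, then $|y|\in\mathcal H_T$ and $\||y|\|\le\|y\|$.*

(d) *For every finite $F\subset(0,T]$, the off-diagonal entries of $G_F^{-1}$ are nonpositive.*

*Proof.* Assume (c). For nonnegative data, $|y|$ costs no more than $y$. Minimizers are unique, so (a) and (b) follow.

Assume (a), and let $\lambda\to0$ in (2.1) with $t\notin F$. This gives $G(t,F)G_F^{-1}\ge0$. The entries of this vector are $-P_{tj}/P_{tt}$, where $P=G_{F\cup\{t\}}^{-1}$, so (d) holds.

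A function $y$ lies in $\mathcal H_T$ exactly when $\sup_Fy_F^\top G_F^{-1}y_F$ is finite, and the supremum is then $\|y\|^2$. Hence (d) implies (c).

Finally assume (b). Let $\mathbf G$ be the integral operator with kernel $G$, so that $y_\infty=Sf$ with $S=\mathbf G(\mathbf G+\lambda)^{-1}$. The quantity
$$\langle f,(\mathbf G+\lambda)^{-1}f\rangle=\lambda^{-1}\big(\langle f,f\rangle-\langle f,Sf\rangle\big)$$
does not increase when $f$ is replaced by $|f|$. As $\lambda\downarrow0$ it tends to $\|f\|^2$ if $f\in\mathcal H_T$, and to infinity otherwise. This gives (c). □

**Remark 2.2.** Under (c), $\mathcal H_T$ is closed under maxima and minima. Applying (c) to $y-h$ gives
$$E_T(y,h)\le0\quad\text{whenever } y,h\in\mathcal H_T,\quad y,h\ge0,\quad yh=0. \tag{2.2}$$
It is enough to check (c) on a dense subspace. Indeed, if $y_n\to y$, then the $|y_n|$ are bounded in $\mathcal H_T$ and converge pointwise, hence weakly, to $|y|$. The same argument applies to $y\wedge1$ in place of $|y|$.

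## 3. The inverse system has positive jumps

Let $\mathcal B$ be the class of functions
$$\varphi(z)=k+dz+\int_{(0,\infty)}(1-e^{-zx})\,\Pi(dx),\qquad \operatorname{Re}z\ge0, \tag{3.1}$$
where $d\ge0$, $\Pi\ge0$ and $\int\min(1,x)\,\Pi(dx)<\infty$. The constant $k$ is real and *may be negative*. For $k\ge0$ these are the Bernstein functions.

For Lipschitz $y$ vanishing on $(-\infty,0]$, put
$$\varphi(D)y(t)=ky(t)+dy'(t)+\int\big(y(t)-y(t-x)\big)\Pi(dx).$$
The ramp $t_+$ is mapped to
$$W(t)=d+kt+\int_0^t\Pi(x,\infty)\,dx\qquad(t>0), \tag{3.2}$$
which is concave and has $\hat W=\varphi/z^2$. We set $W=0$ for $t<0$.

We call $\psi$ a *Lévy exponent* if $\mathbb Ee^{i\omega X_t}=e^{-t\psi(\omega)}$ for a symmetric, possibly killed, Lévy process $X$. Killed paths contribute zero to expectations. An identity $\hat g=1/\varphi$ will mean that the transform converges absolutely and equals $1/\varphi(z)$ for all large $z$.

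**Lemma 3.1.** *Suppose that $\hat g=1/\varphi$ with $\varphi\in\mathcal B$, and put $\psi(\omega)=|\varphi(i\omega)|^2$.*

(a) *The Lipschitz functions vanishing at $0$ form a dense subspace of $\mathcal H_T$, on which $L=\varphi(D)$.*

(b) *Let $Q(y)=\int_0^\infty(\varphi(D)y)^2dt$. Then $\psi$ is a Lévy exponent if and only if $Q(|y|)\le Q(y)$ for all Lipschitz $y$ with compact support in $[0,\infty)$.*

*Proof.* For such $y$, the function $\varphi(D)y$ is bounded and integrable, with transform $\varphi\hat y$. Hence $g*\varphi(D)y=y$. Also, $g*u$ is Lipschitz when $u\in C^1$ and $u(0)=0$. This proves (a).

By Plancherel's theorem, $Q(y)=\frac1{2\pi}\int\psi(\omega)|\hat y(i\omega)|^2d\omega$. This expression defines a closed, translation invariant form on $L^2(\mathbb R)$. Since $\psi=O(1+\omega^2)$, the compactly supported Lipschitz functions are a core. By the first Beurling–Deny criterion [4, Thm. 1.3.2], the inequality in (b) holds exactly when the Fourier multipliers $e^{-t\psi}$ preserve positivity. This says that they are the transforms of a convolution semigroup of subprobability measures. □

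The next lemma is the main step.

**Lemma 3.2.** *Suppose that the system preserves order at every $(T,\lambda)$. After replacing $g$ by $-g$ if necessary, $g\ge0$ and $\hat g=1/\varphi$, where $\varphi\in\mathcal B$ and $|\varphi(i\omega)|^2$ is a Lévy exponent.*

*Proof.* We use Lemma 2.1(c) on every horizon.

*Step 1: $g$ has constant sign.* Let $y\ge0$ belong to $\mathcal H_T$. The function $y^\alpha=g*(1_{[0,\alpha]}Ly)$ is the unique element of least norm that agrees with $y$ on $[0,\alpha]$. Since $|y^\alpha|$ also agrees with $y$ there, $y^\alpha\ge0$.

Take $y=G(\cdot,s)$, which is nonnegative by (2.1) with $N=1$. We obtain
$$\int_0^\alpha g(t-v)g(s-v)\,dv\ge0\qquad(t,s>\alpha).$$
Divide by $\alpha$ and let $\alpha\to0$. Then $g(t)g(s)\ge0$ whenever $t$ and $s$ are $L^2$ Lebesgue points of $g$. So we may assume $g\ge0$.

*Step 2: the ramp is an output.* Let $T>2$. For each $t\in[1,T]$ choose $y_t\in\mathcal H_T$ with $y_t(1/2)=1$ and $y_t(t)=-1$. Finitely many of the sets $\{y_t<0\}$ cover $[1,T]$. The positive part $f_0$ of the minimum of the corresponding functions lies in $\mathcal H_T$, is not zero, and vanishes on $[1,T]$. Normalize it to have integral one.

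Put $f_1=1*f_0$ and $f_2=1*f_1$; both lie in $\mathcal H_T$. On $[0,1]$ we have $f_2\le f_1$. On $[1,T]$ we have $f_1=1$ and $f_2=t-\tau$, for some $\tau\in(0,1)$. Therefore
$$(f_2-f_1)^+=(t-\tau-1)_+\in\mathcal H_T .$$
Shifting back shows that the function $t$ lies in $\mathcal H_{T-2}$. As $T$ is arbitrary, there is $W\in L^2_{\rm loc}[0,\infty)$ with $g*W=t$. Extend $W$ by zero to the left.

*Step 3: $W$ is concave.* The hat function
$$\chi_\varepsilon=t_+-2(t-\varepsilon)_++(t-2\varepsilon)_+$$
is nonnegative and supported in $[0,2\varepsilon]$. Its control is $u_\varepsilon=W-2W(\cdot-\varepsilon)+W(\cdot-2\varepsilon)$.

Apply (2.2) to $\chi_\varepsilon$ and $g*u$, where $u\ge0$ is supported in $[2\varepsilon,T]$. It follows that $u_\varepsilon\le0$ a.e. on $(2\varepsilon,\infty)$. Letting $\varepsilon\to0$, we see that $\Pi=-W''$ is a positive measure on $(0,\infty)$. Thus $W$ has a concave version there.

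If $W(0+)<0$, then $g*W\le0$ near zero, which is false. So $d=W(0+)\in[0,\infty)$.

*Step 4: $\Pi$ has a finite tail.* Write $u=u_1$, and put $\nu=-u\ge0$ on $(2,\infty)$. For $x,R>2$, apply (2.2) to $\chi_1$ and $\chi_1(\cdot-x)$ on the horizon $x+R$. This gives $\int_0^Ru(s)u(s+x)\,ds\le0$, and hence
$$\int_2^R\nu(s)\nu(s+x)\,ds\le\int_0^2|u(s)|\,\nu(s+x)\,ds .$$
Put $V(r)=\int_2^r\nu$ and integrate over $2<x<Y$:
$$V(R)\big(V(Y+2)-V(R+2)\big)\le\|u\|_{L^1(0,2)}\,V(Y+2).$$
If $V$ were unbounded, we could divide by $V(Y+2)$ and let $Y\to\infty$. We would get $V(R)\le\|u\|_{L^1(0,2)}$ for all $R$, a contradiction. So $\nu$ is integrable.

Since $\nu=\chi_1*\Pi$ on $(2,\infty)$, we have $\Pi(2,\infty)<\infty$. Thus $k=W'(\infty)$ is finite, $W$ has the form (3.2), and $\varphi=z^2\hat W$ belongs to $\mathcal B$.

*Step 5: the transfer function.* If $\varphi$ were bounded on $(0,\infty)$, then $d=0$, $\Pi$ would be finite and $W=O(t)$. This would give $g*W=o(t)$ at zero, which is false. So $\varphi(z)$ increases to infinity.

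Let $\gamma=|k|+1$. The function $\varphi+\gamma$ is Bernstein, so its reciprocal is completely monotone. For large $z$,
$$1/\varphi=\sum_{j\ge0}\gamma^j(\varphi+\gamma)^{-j-1}$$
is therefore the transform of a positive measure $U$. We have $U*W=t=g*W$, and Titchmarsh's theorem gives $U=g\,dt$.

Finally, $Q(y)=\lim_{T\to\infty}E_T(y,y)$. Lemmas 2.1(c) and 3.1(b) now show that $|\varphi(i\omega)|^2$ is a Lévy exponent. □

For the converse we must pass from the half-line to a finite horizon, where the terminal state is free.

**Lemma 3.3.** *Suppose that $\hat g=1/\varphi$, where $\varphi\in\mathcal B$ and $|\varphi(i\omega)|^2$ is a Lévy exponent. Then the system preserves order at every $(T,\lambda)$. It is free of overshoot at every $(T,\lambda)$ if and only if $k\ge0$.*

*Proof.* Let $y,h\ge0$ be Lipschitz on $[0,T]$, with $y(0)=h(0)=0$ and $yh=0$. We may assume that $y(T)=0$. Extend $y$ by zero, and extend $h$ by $h(T)(1-(t-T)/\delta)_+$. Lemma 3.1(b), applied to $y-h$, gives
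$$E_T(y,h)+\int_T^\infty\varphi(D)y\cdot\varphi(D)h\,dt\le0 .$$
With a constant $C$ independent of $\delta$, we have the following bounds.

- On $(T,\infty)$, $-C\le\varphi(D)y\le0$.
- On $(T+\delta,\infty)$, $\varphi(D)h\le0$.
- On $(T,T+\delta)$, $\varphi(D)h\le C$. Indeed, $h'\le0$ there, and $h(t)-h(t-x)$ is bounded above by a fixed multiple of $\min(1,x)$.

Hence $E_T(y,h)\le C^2\delta$ for all $\delta$, so $E_T(y,h)\le0$. Applying this to the positive and negative parts of a Lipschitz function gives Lemma 2.1(c) on a dense subspace. Thus order is preserved.

Now let $k\ge0$, and let $y$ be Lipschitz with $y(0)=0$. Put $h=(y-1)^+$ and $r_\delta=\min(t/\delta,1)$. For small $\delta$, the function $h$ vanishes on $[0,\delta]$, while $r_\delta-y\wedge1$ is nonnegative and vanishes where $h>0$. By (2.2),
$$E_T(y\wedge1,h)\ge E_T(r_\delta,h).$$
On $(\delta,T]$, the control $Lr_\delta=(W-W(\cdot-\delta))/\delta$ is nonnegative and nonincreasing. Moreover $Lh=0$ on $[0,\delta]$, and
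$$\int_0^tLh=d\,h(t)+\int_0^t\big(k+\Pi(x,\infty)\big)h(t-x)\,dx\ge0 .$$
Integration by parts gives $E_T(r_\delta,h)\ge0$. Since $y=y\wedge1+h$, it follows that $\|y\wedge1\|\le\|y\|$. By Remark 2.2 this holds on all of $\mathcal H_T$. For data at most one, $y\wedge1$ costs no more than $y$, so $y_N\le1$.

Conversely, suppose that there is never overshoot. Taking $N=1$ and $\lambda\to0$ gives $G(t,s)\le G(s,s)$ for all $t$. By Lemma 3.2, $g\ge0$, and $G(\cdot,s)$ is the convolution of $g$ with a nonzero nonnegative function. So $\hat g(z)<\infty$ for all $z>0$. Then $\varphi$ has no positive zero, and $k\ge0$. □

Together the two lemmas give the following criterion.

**Theorem 3.4.** *A system satisfying (1.2) preserves order at every $(T,\lambda)$ if and only if $\pm\hat g=1/\varphi$, where $\varphi\in\mathcal B$ and $|\varphi(i\omega)|^2$ is a Lévy exponent.*

## 4. The main result

Let $X$ be a symmetric, possibly killed, Lévy process whose exponent $\psi$ is unbounded. The Wiener–Hopf theorem states that
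$$\varphi_X(z)=\exp\left(\frac1\pi\int_0^\infty\frac{z\log\psi(\omega)}{z^2+\omega^2}\,d\omega\right)$$
is a Bernstein function, namely the Laplace exponent of the ladder height process, and that $|\varphi_X(i\omega)|^2=\psi(\omega)$. See [3, Ch. VI] and [12, Secs. 1, 4]. It is the outer function in the right half-plane that has this boundary modulus and is positive on $(0,\infty)$.

**Theorem 4.1.** *Let $g$ satisfy (1.2). The following are equivalent.*

(i) *The system preserves order at every $(T,\lambda)$.*

(ii) *The map $f\mapsto y_\infty$ preserves nonnegativity for every $T$ and $\lambda$.*

(iii) *There are a symmetric, possibly killed, Lévy process $X$ with unbounded exponent and a number $a\ge0$ such that*
$$\mathbb Ee^{aX_1}\le1,\qquad \pm\hat g(z)=\frac{z+a}{z-a}\cdot\frac1{\varphi_X(z)}. \tag{4.1}$$

(iv) *The Gaussian process $\int_0^tg(t-v)\,dB_v$, $t>0$, where $B$ is a Brownian motion, has an infinitely divisible square.*

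*In this case $a$ and the law of $X$ are unique. The system is free of overshoot at every $(T,\lambda)$ if and only if $a=0$.*

*Every pair $(X,a)$ with $a\ge0$, $\mathbb Ee^{aX_1}\le1$ and $\int d\omega/(1+\psi)<\infty$ arises from some $g$ satisfying (1.2).*

*Proof.* Lemma 2.1 shows that (i) and (ii) are equivalent.

*(i) implies (iii).* Take $\varphi$ from Theorem 3.4, and let $X$ have exponent $\psi=|\varphi(i\omega)|^2$. The function $\varphi$ is $O(1+|z|)$ and is unbounded on $(0,\infty)$. By the Phragmén–Lindelöf principle, $\psi$ is unbounded.

If $k\ge0$, then $\varphi$ has positive real part in the open half-plane and is therefore outer [8, Ch. II]. Hence $\varphi=\varphi_X$, which is (4.1) with $a=0$.

Let $k<0$, and let $a$ be the positive zero of $\varphi$. From (3.1),
$$\varphi(z)-\varphi(a)=(z-a)\hat\mu(z),\qquad \mu=d\,\delta_0+\Big(\int_{(x,\infty)}e^{-a(v-x)}\Pi(dv)\Big)dx. \tag{4.2}$$
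The measure $\mu$ is positive, with mass $|k|/a$. Let $m$ be the convolution of $\mu$ with its reflection. Its Fourier transform is $\psi(\omega)/(\omega^2+a^2)$.

By the Lévy–Khintchine formula, $m''-a^2m$ equals the Lévy measure of $X$ away from the origin. Thus $m''\ge a^2m$ on $(0,\infty)$. So $m$ is there a convex integrable function, and it tends to zero. The maximum principle gives $m(x)\le m(1)e^{-a(x-1)}$ for $x\ge1$.

Since $\int e^{px}m(dx)=\hat\mu(p)\hat\mu(-p)$, the transform $\hat\mu$ converges for $\operatorname{Re}z>-a$. Consequently
$$\Psi(z)=(a^2-z^2)\,\hat\mu(z)\hat\mu(-z)$$
is analytic for $|\operatorname{Re}z|<a$, and $\Psi(i\omega)=\psi(\omega)$. A characteristic function that is analytic in a strip is represented there by its integral, so $\mathbb Ee^{zX_1}=e^{-\Psi(z)}$ in this strip.

We have $\Psi>0$ on $(-a,a)$, and Fatou's lemma gives $\mathbb Ee^{aX_1}\le1$.

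Next we show that $\hat\mu$ has no zero with $\operatorname{Re}z\ge0$.

- For $\operatorname{Re}z<a$, we have $\operatorname{Re}\Psi(z)\ge\Psi(\operatorname{Re}z)>0$.
- For $\operatorname{Re}z>a$, we have $\operatorname{Re}\varphi(z)\ge\varphi(\operatorname{Re}z)>0$.
- Suppose that $\operatorname{Re}\varphi(a+i\omega)=0$ with $\omega\ne0$. Then $\Pi$ is carried by $(2\pi/\omega)\mathbb Z$, so it is finite. Since $\varphi$ is unbounded, $d>0$, and $\operatorname{Im}\varphi(a+i\omega)=d\omega\neq0$.
- Finally, $\hat\mu(a)>0$.

Thus $\hat\mu$ is bounded and zero-free in the closed half-plane, and analytic across its boundary. Its inner factor is therefore $e^{-\theta z}$ for some $\theta\ge0$. As $(z+a)\hat\mu(z)\to\infty$ along the real axis, $\theta=0$. So $(z+a)\hat\mu$ is outer with squared boundary modulus $\psi$. It equals $\varphi_X$, and (4.1) follows from (4.2).

*(iii) implies (i).* Put $\varphi=\varphi_X\cdot(z-a)/(z+a)$. Then $|\varphi(i\omega)|^2=\psi(\omega)$, so by Theorem 3.4 we need only show that $\varphi\in\mathcal B$. This is clear for $a=0$.

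Let $a>0$. Write $\mathbb Ee^{zX_1}=e^{-\Psi(z)}$ for $|\operatorname{Re}z|<a$. The function $p\mapsto\mathbb Ee^{pX_1}$ is even and strictly convex, so $\Psi>0$ on $[0,a)$. In particular $\psi\ge\psi(0)>0$.

On the imaginary axis, $\varphi_X(z)=\Psi(z)/\varphi_X(-z)$. This formula continues $\varphi_X$ analytically to $\operatorname{Re}z>-a$, with positive values on $(-a,0]$. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence. So the representation (3.1) of $\varphi_X$ holds for $z>-a$. By monotone convergence it holds at $-a$, and $\varphi_X(-a)\ge0$.

The identity (4.2), with $\varphi_X$ and $-a$ in place of $\varphi$ and $a$, now gives a finite positive measure $\mu_0$ with
$$\frac{\varphi_X(z)}{z+a}=\frac{\varphi_X(-a)}{z+a}+\hat\mu_0(z).$$
The right side is the transform of a finite positive measure $\mu_1$. Therefore
$$\varphi(z)=\varphi_X(z)-2a\hat\mu_1(z)=\varphi_X(z)-2a\hat\mu_1(0)+2a\int(1-e^{-zx})\,\mu_1(dx)$$
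belongs to $\mathcal B$, with $k=-\varphi_X(0)<0$.

*(i) is equivalent to (iv).* The process has covariance $G$. By Bapat's criterion [2], (iv) holds if and only if, for each $F$, some diagonal matrix $\Sigma$ of signs makes $\Sigma G_F^{-1}\Sigma$ an $M$-matrix. Lemma 2.1(d) gives this with $\Sigma=I$.

Conversely, the criterion for three points gives $|G(t,r)G(r,s)|\le G(r,r)|G(t,s)|$. Since $G>0$ near the diagonal, a chain of nearby points shows that $G$ never vanishes on $(0,\infty)^2$. Hence $G>0$, which forces $\Sigma=\pm I$, as in [7]. So Lemma 2.1(d) holds.

*The remaining claims.* The function $\varphi$ determines $\psi$. It also determines $a$, which is its positive zero if $k<0$ and is zero otherwise. The statement on overshoot follows from Lemma 3.3.

If $\int d\omega/(1+\psi)<\infty$, then $1/(1+\varphi_X)$ belongs to the Hardy space $H^2$, because it is bounded and $|1+\varphi_X(i\omega)|^2\ge1+\psi(\omega)$. On $\operatorname{Re}z>a+1$, the right side of (4.1) is a bounded multiple of this function. By the Paley–Wiener theorem it is the transform of some $g\in L^2_{\rm loc}$. Since $\hat g(z)$ is bounded below by a positive multiple of $1/z$ for large $z$, there is no dead time. □

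For finite-dimensional systems the condition can be tested directly. If $cb\neq0$, we may rescale $g$ so that $cb=1$; this only rescales $\lambda$. Then
$$1/\hat g(z)=z+\kappa-\hat\beta(z),$$
where $\kappa\in\mathbb R$ and $\beta$ is an exponential polynomial.

**Corollary 4.2.** *The system (1.1) preserves order at every $(T,\lambda)$ if and only if $cb\ne0$, the function $\beta$ is nonnegative and integrable, and*
$$j(x):=\kappa\beta(x)-\beta'(x)-\int_0^\infty\beta(v)\beta(v+x)\,dv\ge0\qquad(x>0).$$
*It is then free of overshoot at every $(T,\lambda)$ if and only if $\kappa\ge\int_0^\infty\beta$.*

*Proof.* Functions in $\mathcal B$ are $O(z)$, so $cb\ne0$ is necessary. The function $z+\kappa-\hat\beta$ lies in $\mathcal B$ exactly when $\beta$ is nonnegative and integrable, and then $k=\kappa-\int\beta$. Multiplying out gives
$$|\varphi(i\omega)|^2=k^2+\omega^2+2\int_0^\infty(1-\cos\omega x)\,j(x)\,dx,$$
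which is a case of Vigon's equation [17]. By uniqueness in the Lévy–Khintchine formula, this is a Lévy exponent exactly when $j\ge0$. Apply Theorem 3.4 and Lemma 3.3. □

## 5. The smoothing parameter is fixed

We now fix $T$ and consider the system (1.1). For a kernel $K$ and masses $M=\operatorname{diag}(m_1,\dots,m_N)\ge0$ at the points of $F$, write
$$K_M(t,s)=K(t,s)-K(t,F)(I+MK_F)^{-1}MK(F,s).$$
If every $m_i=1/(\lambda N)$, then (2.1) gives $w_i(t)=G_M(t,t_i)/(\lambda N)$.

Suppose that order is preserved at $(T,\lambda)$. Place one sample at $s$, let the other $N-1$ tend to $r$, and then let $N\to\infty$. In the limit there is a single mass $1/\lambda$ at $r$, and we obtain
$$G(t,r)G(r,s)\le\big(\lambda+G(r,r)\big)G(t,s)\qquad(t,r,s\in(0,T]). \tag{5.1}$$
Since $g$ is analytic, we may assume that $g>0$ just to the right of zero. Then
$$\lim_{s\to0}\ G(t,s)\Big/\int_0^sg=g(t)\qquad(t>0). \tag{5.2}$$

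**Proposition 5.1.** *Consider the system (1.1).*

(a) *If $g$ has a zero in $(0,T]$, order is not preserved for any $\lambda$.*

(b) *If $g$ has no zero in $(0,T]$, order is preserved for all large $\lambda$.*

(c) *If $cb=0$, order is not preserved for any sufficiently small $\lambda$.*

*Proof.* (a) Preservation of order gives $G\ge0$, and hence $g\ge0$ on $(0,T]$ by (5.2). From (5.1) and (5.2),
$$G(t,r)g(r)\le(\lambda+G(r,r))\,g(t).$$
For small $r$ the left side is positive, so $g(t)>0$.

(b) We use the familiar three-kernel argument; compare [16]. If $\ell$ is the relative degree, then $g(t)\asymp t^{\ell-1}$ and $G(t,s)\asymp(ts)^{\ell-1}\min(t,s)$ on $(0,T]$. Hence $G(t,r)G(r,s)\le CG(t,s)$ for some $C$. For $\lambda>C$, the Neumann series of $G_M$ converges and alternates. Each term is at most $C/\lambda$ times the preceding one in absolute value. Thus $G_M\ge0$.

(c) Since $g(0)=0$, the map $t\mapsto g_t=g(t-\cdot)1_{[0,t]}$ is differentiable in $L^2$. Its derivative at $r$ is not a multiple of $g_r$, since otherwise $g$ would vanish identically. Let $P$ project onto $g_r^\perp$. For $t=r+\delta$ and $s=r-\delta$, with $0<r<T$ and $\delta$ small,
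$$G(t,s)-\frac{G(t,r)G(r,s)}{G(r,r)}=\langle Pg_t,Pg_s\rangle=-\delta^2\|P\partial_rg_r\|_{L^2}^2+o(\delta^2)<0 .$$
So (5.1) fails for small $\lambda$. □

For totally positive kernels, one cluster of samples is the worst case. Here *totally positive* means that all minors with increasing rows and columns are nonnegative.

**Lemma 5.2.** *Let $K$ be totally positive, not necessarily symmetric. Let $s<t$ and $K(t,s)>0$, and put*
$$\Gamma(r)=\frac{K(t,r)K(r,s)}{K(t,s)}-K(r,r).$$
*If $\sum_{i:\,s<t_i<t}m_i\Gamma(t_i)\le1$, then $K_M(t,s)\ge0$.*

*Proof.* For $J\subset F$, let $\Delta(J)$ be the minor with rows $(t,J)$ and columns $(s,J)$, in that order. Let $m_J$ be the product of the masses in $J$. Schur's formula gives
$$\det(I+MK_F)\,K_M(t,s)=\sum_{J\subset F}m_J\Delta(J),$$
and the determinant on the left is at least one. Sets containing $s$ or $t$ contribute zero, so we discard these points. Sorting rows and columns shows that $\Delta(J)$ has the weak sign $(-1)^{|J\cap(s,t)|}$.

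We claim that
$$|\Delta(J\cup r)|\,\Delta(\emptyset)\le|\Delta(J)|\,|\Delta(r)|\qquad(r\notin J). \tag{5.3}$$
This is an inequality of Koteljanskii type; compare [15]. Strictly totally positive matrices are dense among totally positive ones [1], so we may assume that no minor vanishes. For distinct $r,q\notin J$, Sylvester's identity reads
$$\Delta(J\cup\{r,q\})\Delta(J)=\Delta(J\cup r)\Delta(J\cup q)-\Delta'\Delta''.$$
Here $\Delta'$ has rows $(t,J,r)$ and columns $(s,J,q)$, while $\Delta''$ has $r$ and $q$ exchanged.

The two products on the right use the same row lists and the same column lists, so they have the same sign. By the parity rule, the left side has that sign too. Hence $|\Delta(J\cup r)|/|\Delta(J)|$ decreases as $J$ grows, which proves (5.3).

For $r\in(s,t)$ we have $|\Delta(r)|=\Gamma(r)\Delta(\emptyset)$. Call $J$ odd or even according to the parity of $|J\cap(s,t)|$. Every odd set is obtained by adding such an $r$ to an even set. By (5.3),
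$$\sum_{J\text{ odd}}m_J|\Delta(J)|\le\Big(\sum_{s<t_i<t}m_i\Gamma(t_i)\Big)\sum_{J\text{ even}}m_J\Delta(J),$$
and the lemma follows. □

**Theorem 5.3.** *Let $\hat g=1/p$, where $p$ is a monic polynomial of degree $n\ge2$ with real roots. The system preserves order at $(T,\lambda)$ if and only if*
$$\lambda\ge\lambda_+(T):=\max_{0\le r\le T}\Big(G(T,r)\frac{g(r)}{g(T)}-G(r,r)\Big).$$
*If also $p(0)=0$, it is free of overshoot at $(T,\lambda)$ if and only if*
$$\lambda\ge\lambda_1(T):=\max_{0\le r\le T}\big(G(T,r)-G(r,r)\big).$$

*Proof.* The function $g$ is a convolution of one-sided real exponentials. It is positive on $(0,\infty)$, and the kernel $g(t-v)$ is totally positive. By the composition formula, so is $G$ [11].

The necessity of $\lambda\ge\lambda_+$ follows from (5.1) with $t=T$ and $s\to0$.

For sufficiency, let $s<r<t$. The minors of order two show that $G(r,s)/G(t,s)$ is nonincreasing in $s$, so by (5.2) it is at most $g(r)/g(t)$. They also show that $G(t,r)/G(t,s)$ is nondecreasing in $t$. Letting $s\to0$, the same holds for $G(t,r)/g(t)$. Hence $\Gamma(r)\le\lambda_+$.

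The masses sum to $1/\lambda$, so Lemma 5.2 gives $G_M(t,s)\ge0$ for $s<t$. Since $G_M$ is symmetric and positive semidefinite, the remaining cases follow.

Now let $p(0)=0$. A single sample at $r$ gives $w_1(T)=G(T,r)/(\lambda+G(r,r))$, so $\lambda\ge\lambda_1$ is necessary.

Conversely, $g'$ is again a convolution of one-sided exponentials. So $g$ is increasing, whence $\lambda_+\le\lambda_1$. Moreover the kernel $\partial_tG(t,s)$ is nonnegative and totally positive.

Define $K=G$ on $(0,T]^2$, and adjoin a first column $K(t,0)=1$. In a minor containing this column, subtract consecutive rows. The result is an integral of minors of $\partial_tG$, so $K$ is totally positive. For $s=0$ we have
$$K_M(t,0)=1-\sum_iw_i(t),\qquad \Gamma(r)=G(t,r)-G(r,r)\le\lambda_1 .$$
Lemma 5.2 completes the proof. □

For systems (1.1) outside the class of Theorem 5.3, we do not determine the threshold on a finite horizon.

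## 6. Examples

**The cubic spline.** For the first example in [6], $g(t)=t$ and $G(T,r)=r^2(3T-r)/6$. Theorem 5.3 gives
$$\lambda_+(T)=\max_r\frac{r^3(T-r)}{6T}=\frac{9T^3}{512},\qquad \lambda_1(T)=\max_r\frac{r^2(T-r)}2=\frac{2T^3}{27}.$$
Order is first lost when almost all samples cluster at $3T/4$. Overshoot first appears when they cluster at $2T/3$.

**The exponential spline.** For the second example in [6], $g(t)=e^{-t}-e^{-2t}$. The expression that defines $\lambda_+(T)$ is nondecreasing in $T$. With $x=1-e^{-r}$, its limit as $T\to\infty$ is
$$x\Big(\frac{x^2}2-\frac{x^3}3\Big)-\Big(\frac{x^3}3-\frac{x^4}4\Big)=\frac{x^3}6-\frac{x^4}{12}.$$
This increases to $1/12$ as $x\to1$. So this spline preserves order on every horizon if and only if $\lambda\ge1/12$. No fixed $\lambda$ does the same for the cubic spline.

**Second order systems with a zero.** Let
$$\hat g(z)=\frac{z+\zeta}{(z+p_1)(z+p_2)},$$
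with no cancellation. In Corollary 4.2, $\kappa=p_1+p_2-\zeta$ and $\beta(x)=(\zeta-p_1)(p_2-\zeta)e^{-\zeta x}$. The conditions on $\beta$ require $\zeta>0$ and real $p_1,p_2$, which we can order as $p_1<\zeta<p_2$. The condition $j\ge0$ reduces to $(\zeta+p_1)(\zeta+p_2)\ge0$.

Thus order is preserved at every $(T,\lambda)$ exactly when
$$-\zeta\le p_1<\zeta<p_2 .$$
Overshoot is always absent exactly when, in addition, $p_1\ge0$. An unstable pole is allowed, but it may lie no farther from the origin than the zero.

**Fractional integrators.** Let $\hat g(z)=z^{-\alpha}$ with $\alpha>1/2$. The function $z^\alpha$ lies in $\mathcal B$ exactly when $\alpha\le1$, and $|\omega|^{2\alpha}$ is then the exponent of a symmetric stable process. For $1/2<\alpha\le1$ the spline is therefore free of overshoot at every $(T,\lambda)$. For $\alpha>1$ it fails to preserve order at some $(T,\lambda)$.
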